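\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathrm E}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\df}{\mathrm{df}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{\Large\textbf{Least Favorable Designs for Low Rank Matrix Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To tune a low rank matrix regression one must know how much noise a fit of rank $r$ can absorb. Exact answers exist for orthonormal designs, but matrix covariates are usually strongly correlated and have more entries than there are observations. We study the worst case over all designs, for Gaussian noise of known variance. For complex data we prove that the orthonormal design is exactly least favorable under the null model. At every sample size, matrix size and rank, the explained sum of squares is stochastically bounded by the sum of the $r$ largest eigenvalues of a complex Wishart matrix. For real data the orthonormal design is not least favorable, but the bound holds with a factor two. When the real $p_1\times p_2$ coefficient matrix is elongated, $p_2\gg p_1\log^3p_2$, we determine to second order the largest degrees of freedom of rank constrained least squares, over all designs and all signals of rank at most $r$. The answer involves the Gaussian unitary ensemble although the data are real. If also $r=o(p_1)$, it exceeds the parameter count by $(2\sqrt2+o(1))r\sqrt{p_1p_2}$, which is $\sqrt2$ times the excess in the orthonormal null model. As applications we obtain a tuning criterion and confidence regions that are valid for every design.
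\end{abstract}

\section{Introduction}

In imaging, electroencephalography (EEG) and array signal processing, each sampling unit supplies a matrix of measurements, which may be real or complex. Zhou and Li (2014) related an outcome to such a matrix through a coefficient matrix of low rank, estimated by penalizing its singular values. Their EEG study has 122 subjects, each measured on 64 channels at 256 times. There are thus more than a hundred coefficients per subject, and neighboring measurements are highly correlated.

The amount of regularization is commonly chosen by an information criterion, which charges each fit for the noise it has absorbed. Zhou, Li and Zhu (2013) charge a fit of rank $r$ for its $r(p_1+p_2-r)$ free parameters. This leaves out the cost of searching for the singular subspaces. Zhou and Li (2014) derived the degrees of freedom of the nuclear norm estimate for an orthonormal design, which needs $n\ge p_1p_2$ observations, and reported that their formula also serves well for other designs. Behind this practice lies a basic question. Can a correlated design make a low rank model absorb more noise than an orthonormal one, and if so, how much more?

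A small example shows that the answer is not obvious. Fit a $2\times2$ matrix of rank one, with three parameters, to pure real noise. If the four entries are observed with equal weights, the fit has $2+\pi/2\approx3.57$ degrees of freedom. If entry $(i,j)$ has weight $t^{ij}$ and $t\to\infty$, the model flattens into the union of two hyperplanes, and the degrees of freedom rise to $3+2/\pi\approx3.64$. With complex data, however, both designs give exactly $3.5$.

In this article we explain both observations. First, we prove that for complex data no design fits pure noise better than the orthonormal one. The comparison is exact, holds in distribution, and covers all ranks at once (Theorem~\ref{thm:complex}). Second, for real data we show that the same bound holds with a factor two, and that for large matrices of comparable dimensions some designs beat the orthonormal one by a constant factor (Theorem~\ref{thm:real}). Third, we solve the real problem for elongated matrices. We find the worst case degrees of freedom to second order. We also find the worst case null distribution when $p_1$ is fixed, and the worst case risk of least squares to second order when $r$ is fixed and $p_1$ grows (Theorem~\ref{thm:dof}). Finally, we give a criterion that can tune any spectral penalty on any design, with an oracle inequality up to a constant (Theorem~\ref{thm:select}).

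Our results are related to two lines of work. The first computes degrees of freedom and calibrates penalties. For rank constrained fits, exact results concern orthonormal designs or reduced rank regression, which can be transformed to that case (Giraud, 2011; Bunea et al., 2011; Mukherjee et al., 2015; Mazumder and Weng, 2020). For convex penalties, Vaiter et al.\ (2017) give a divergence formula for a given general design, but do not compare designs. The second line bounds errors without assumptions on the design. Law et al.\ (2021) bound the risk of rank constrained least squares up to a logarithmic factor, and Zhang and Kileel (2023) bound covering numbers of real varieties. These bounds give orders of magnitude and do not identify an extremal design. In form, Theorem~\ref{thm:complex} is closest to the inequality of \v Sid\'ak (1967), by which the largest of finitely many standardized Gaussian variables, in absolute value, is stochastically largest under independence. Its proof borrows from complex geometry the idea of measuring a region by counting the polynomials concentrated on it (see Berman, 2007). Our lower bounds use the link between last passage percolation and random matrices (Johansson, 2000; Baryshnikov, 2001).

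Section~\ref{sec:form} sets up the problem and Section~\ref{sec:comp} presents the comparison inequality. Section~\ref{sec:dof} treats degrees of freedom and tuning. Section~\ref{sec:ex} gives examples and Section~\ref{sec:disc} lists what remains open. The main proofs are in the Appendix.

\section{Rank Regularization}
\label{sec:form}

Let $\F$ be $\R$ or $\C$, and assume $p_1\le p_2$, transposing if necessary. A \emph{design} is any linear map $\Xi:\F^{p_1\times p_2}\to\F^n$, with $n$ arbitrary. For real covariates $X_1,\dots,X_n$ it is $(\Xi B)_i=\langle X_i,B\rangle$. The design is orthonormal if $\Xi^*\Xi=I$. We observe
\[
y=\mu+\eps,
\]
where $\eps$ has independent standard Gaussian entries. In the complex case they are circular with $\E|\eps_i|^2=1$. A known noise variance is removed by scaling. Ordinary vector covariates are removed by projection, which produces another design. We write $|\cdot|$ for the Euclidean norm and $C$ for an absolute constant that may change from line to line.

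Let $\V_r$ be the closure of $\{\Xi B:\rank B\le r\}$. The rank constrained least squares fit $\hat\mu_r$ is any measurable choice of a point of $\V_r$ nearest to $y$. Its degrees of freedom (Efron, 2004) are
\[
\df_r(\Xi,\mu)=\E\,\mathrm{Re}\langle\eps,\hat\mu_r\rangle,
\]
which equals $\sum_i\mathrm{cov}(\hat\mu_{r,i},y_i)$ for real data. The central quantity is
\[
\Lambda_r=\sup\{|\langle\eps,v\rangle|^2:v\in\V_r,\ |v|\le1\}=|\eps|^2-\mathrm{dist}(\eps,\V_r)^2 .
\]
It is the sum of squares explained by the fit when $\mu=0$, and $\df_r(\Xi,0)=\E\Lambda_r$.

Because all designs are allowed, two reductions are available. The first removes singular designs. The second accounts for an arbitrary mean at the price of one degree of freedom.

\begin{lemma}
\label{lem:reduce}
(i) Let $\Lambda_r^\delta$ belong to the injective design $B\mapsto(\Xi B,\delta B)$, with $\eps$ extended by independent noise. Then $\Lambda_r\le\liminf_{\delta\to0}\Lambda_r^\delta$. Hence an upper bound on $\E\Lambda_r$, or on $\Pr(\Lambda_r>c_r\text{ for some }r)$, that holds for all injective designs holds for all designs.

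(ii) For $\mu\in\F^n$, define $\tilde\Lambda_r$ as the supremum of $|\langle\eps,v\rangle|^2$ over $v\in\V_r+\F\mu$ with $|v|\le1$. Then $|\eps|^2-|y-v|^2\le\tilde\Lambda_r$ for all $v\in\V_r$. If $\mu\ne0$, then $\tilde\Lambda_r=\xi+\Lambda_r'$ for all $r$, where the $\Lambda_r'$ belong to another design and $\xi$ is independent of them and distributed as $|\eps_1|^2$.
\end{lemma}

\section{Comparison Inequality}
\label{sec:comp}

We start with an inequality for arbitrary sets $S_1,\dots,S_q$ of nonzero vectors in $\C^N$. A polynomial $f$ has \emph{degree at most $L$ along $v$} if $s\mapsto f(z+sv)$ has degree at most $L$ for every $z$. For $L=(L_1,\dots,L_q)$, let $E_D(L)$ be the space of homogeneous complex polynomials of degree $D$ that have degree at most $L_r$ along every $v\in S_r$, for every $r$.

\begin{proposition}
\label{prop:count}
Let $Z$ be standard Gaussian in $\C^N$ and $c_1,\dots,c_q>0$. With $x=m/(m+1)$ and $L_r=\lfloor mc_r\rfloor$,
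\[
\Pr\Big(\sup_{v\in S_r}\frac{|\langle Z,v\rangle|^2}{|v|^2}\le c_r\text{ for all }r\Big)
\ \ge\ \limsup_{m\to\infty}\ (1-x)^N\sum_{D\ge0}x^D\dim E_D(L).
\]
\end{proposition}

The left side depends on the angles between the vectors. The right side does not change when an invertible linear map is applied to all of them. For matrices of bounded rank, the bound turns out to be attained by the orthonormal design. Let $G$ be a $p_1\times p_2$ standard complex Gaussian matrix, let $W_r=W_r(p_1,p_2)$ be the sum of the $r$ largest eigenvalues of $GG^*$, and put $w_r=\E W_r$. These means satisfy
\begin{equation}
\label{eq:w}
rp_2\le w_r\le r(\sqrt{p_1}+\sqrt{p_2})^2 .
\end{equation}

\begin{theorem}
\label{thm:complex}
For complex data, every design and all $c_1,\dots,c_{p_1}\in(0,\infty]$,
\[
\Pr(\Lambda_r\le c_r\text{ for all }r)\ \ge\ \Pr(W_r\le c_r\text{ for all }r),
\]
with equality for orthonormal designs. In particular, $\max_\Xi\df_r(\Xi,0)=w_r$.
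\end{theorem}

No condition is placed on the sample size, scaling or conditioning of the design. Whatever penalty is attached to the rank, the probability that penalized least squares selects a nonzero fit from pure complex noise is largest at the orthonormal design.

For real data the situation is different.

\begin{theorem}
\label{thm:real}
(i) For real data and every design,
\[
\Pr(\Lambda_r\le2c_r\text{ for all }r)\ge\Pr(W_r\le c_r\text{ for all }r),
\qquad
\df_r(\Xi,0)\le2w_r-rp_2 .
\]
(ii) Let $p_1\to\infty$ with $p_2/p_1$ converging to a finite limit. For real data and all large $p_1$,
\[
\sup_\Xi\df_1(\Xi,0)\ge p_1+p_2+\tfrac52\sqrt{p_1p_2}.
\]
\end{theorem}

In the regime of (ii), a real orthonormal design gives $(1+o(1))(p_1+p_2+2\sqrt{p_1p_2})$. By the Gaussian Poincar\'e inequality, $\mathrm{var}\,\Lambda_r\le4\E\Lambda_r$ for every design. A test of $\mu=0$ based on $\Lambda_1$ and calibrated at the real orthonormal design can therefore have size tending to one.

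\section{Degrees of Freedom}
\label{sec:dof}

We now identify the real worst case for elongated matrices, such as channel by time arrays with long recordings. Let $\Gamma_r$ be the sum of the $r$ largest eigenvalues of a $p_1\times p_1$ matrix $H$ from the Gaussian unitary ensemble (GUE), normalized by $\E|H_{ij}|^2=1$. Put $\gamma_r=\E\Gamma_r$.

\begin{theorem}
\label{thm:dof}
Let the data be real, $p_2\ge8$, $p_1\log p_2\le p_2$ and $1\le r\le p_1$. Put $\rho=r\,p_2^{1/4}(p_1\log p_2)^{3/4}$. Suprema are over all designs $\Xi$ and all $\mu\in\V_r$, and the constants in $O(\rho)$ are absolute.

(i) The largest degrees of freedom are
\[
\sup_{\Xi,\mu}\df_r(\Xi,\mu)=rp_2+\sqrt{2p_2}\,\gamma_r+O(\rho),
\]
and the same formula holds with $\mu$ fixed at $0$.

(ii) If $p_1$ and $r$ are fixed and $p_2\to\infty$, then for every real $u$,
\[
\sup_\Xi\Pr\big(\Lambda_r>rp_2+u\sqrt{2p_2}\big)\to\Pr(\Gamma_r>u).
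\]

(iii) The risk satisfies $\sup_{\Xi,\mu}\E|\hat\mu_r-\mu|^2\le rp_2+2\sqrt{2p_2}\,\gamma_r+O(\rho)$. If $r$ is fixed, $p_1\to\infty$ and $p_2/(p_1\log^3p_2)\to\infty$, this bound is sharp to second order:
\[
\sup_{\Xi,\mu}\E|\hat\mu_r-\mu|^2=rp_2+(4\sqrt2+o(1))\,r\sqrt{p_1p_2}.
\]
\end{theorem}

We make three remarks. First, suppose that $r=o(p_1)$ and $p_2/(p_1\log^3p_2)\to\infty$. Then $\gamma_r=(2+o(1))r\sqrt{p_1}$ and $\rho=o(r\sqrt{p_1p_2})$, so
\[
\sup_{\Xi,\mu}\df_r(\Xi,\mu)-r(p_1+p_2-r)=(2\sqrt2+o(1))\,r\sqrt{p_1p_2}.
\]
This excess is the analog of the search degrees of freedom of Tibshirani (2015). In the orthonormal null model its coefficient is $2$. The worst design thus multiplies the cost of the search by $\sqrt2$.

Second, for a real orthonormal design the limit in (ii) involves the eigenvalues of $\mathrm{Re}\,H$, a Gaussian orthogonal matrix. The worst real design restores the imaginary part of $H$.

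Third, the lower bounds come from diagonal designs. Unequal precision of the entries is already as harmful, to this order, as any pattern of correlation.

We turn to tuning, for matrices of any shape. Put $d_0=0$, and let $d_r=w_r$ for complex data and $d_r=2w_r-rp_2$ for real data. These numbers depend only on $(r,p_1,p_2)$.

\begin{theorem}
\label{thm:select}
Let $K>1$, and let the design and the mean $\mu$ be arbitrary. Let $\{\widehat B_\lambda\}$ be any finite family of estimates, of ranks $r(\lambda)$, and let $\hat\lambda$ minimize $|y-\Xi\widehat B_\lambda|^2+Kd_{r(\lambda)}$. Then
\[
\E|\Xi\widehat B_{\hat\lambda}-\mu|^2\le C_K\,\E\min_\lambda\big\{|\Xi\widehat B_\lambda-\mu|^2+d_{r(\lambda)}+1\big\},
\]
where $C_K$ depends only on $K$.
\end{theorem}

The family may be a grid on the path of the nuclear norm, power or SCAD penalty, and its members need not be global minimizers. For complex data the penalty is minimal at each rank. Indeed, take $K<1$, an orthonormal design, $\mu=0$, and the two candidates $0$ and $\hat\mu_r$. The selected fit has loss at least $W_r-Kw_r$, so its risk is at least $(1-K)w_r$, while the minimum on the right side is $1$. Giraud (2011) found a minimal penalty of this kind for reduced rank regression.

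\section{Examples}
\label{sec:ex}

\noindent\textbf{Example 1: Staircase Designs.}
Let $n=p_1p_2$ and $(\Xi_tB)_{ij}=t^{ij}B_{ij}$. A \emph{path} is a sequence of cells from $(1,1)$ to $(p_1,p_2)$ in which each step increases one coordinate by one. Let $\V_r^\infty$ be the set of matrices supported on a union of $r$ paths, and let $T_r$ be the largest sum of $|\eps_{ij}|^2$ over such a union. The next lemma is a concrete form of the Gr\"obner degeneration of Sturmfels (1990).

\begin{lemma}
\label{lem:stair}
Over either field, as $t\to\infty$, every point of $\V_r^\infty$ is a limit of points of $\V_r(\Xi_t)$, and every limit point of such points lies in $\V_r^\infty$. Hence $\Lambda_r\to T_r$. For complex data, $T_r$ has the distribution of $W_r$.
\end{lemma}

The last statement is Johansson's (2000) identity, extended to $r$ paths. It says that for complex data these ill conditioned designs tie with the orthonormal one in the limit. For real data the weights $\eps_{ij}^2$ have variance two instead of one, which is the source of the factor $\sqrt2$.

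\medskip
\noindent\textbf{Example 2: Thresholds and Confidence Regions.}
Zero minimizes $\frac12|y-\Xi B|^2+\lambda\|B\|_*$ exactly when $\lambda\ge\|\Xi^*y\|_{\rm op}$. Suppose that $|\Xi(ab^*)|\le1$ for all unit vectors $a,b$. This is the matrix analog of normalizing the columns in the lasso (Negahban and Wainwright, 2011). Then $\|\Xi^*\eps\|_{\rm op}^2\le\Lambda_1$. For complex data, the $1-\alpha$ quantile of $\|G\|_{\rm op}$ is therefore the smallest $\lambda$ that removes pure noise with probability $1-\alpha$ for all normalized designs. For real data, $\sqrt2$ times this value suffices.

Next, without any normalization, consider
\[
\{v\in\V_r:\ |y-v|^2\le|y-\hat\mu_r|^2+c\}.
\]
Let $c$ be the $1-\alpha$ quantile of $W_r+\xi$ for complex data, or of $2W_r+\xi$ for real data, with $\xi$ independent of $W_r$. By Lemma~\ref{lem:reduce}(ii), this region covers every $\mu\in\V_r$ with probability at least $1-\alpha$, for every design. In the complex case no $c$ below the $1-\alpha$ quantile of $W_r$ has this property.

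\medskip
\noindent\textbf{Example 3: Best Subset Selection.}
Proposition~\ref{prop:count} also gives an exact result for real data. Regress $2\ell$ independent pure noise responses on the same $p$ real predictors, and select the $r$ predictors that maximize the total explained sum of squares. Pairing the responses turns this statistic into twice the corresponding complex one. There $S_r$ is the image under the design of the $p\times\ell$ matrices with at most $r$ nonzero rows, and as in Lemma~\ref{lem:reduce}(i) we may assume the design injective. Along such a matrix, a monomial has degree at most the sum of its $r$ largest row degrees. Under the weights $(1-x)^{p\ell}x^D$, the exponents of a monomial are independent geometric variables, and divided by $m$ they converge to standard exponentials. Hence the statistic is stochastically at most the sum of the $r$ largest of $p$ independent $\chi^2_{2\ell}$ variables. With an even number of responses, orthogonal predictors are exactly least favorable.

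\section{Discussion}
\label{sec:disc}

Calibrating a rank constrained fit at the orthonormal null model is exactly conservative for complex data and can be misleading for real data. For elongated real matrices, the correction is to replace the orthogonal ensemble by the unitary one.

Some questions are not settled here. For real matrices of comparable dimensions we have only bounds: for $p\times p$ matrices and rank one, the largest null degrees of freedom lie between $4.5p$ and $7p$ when $p$ is large. Our sharp results concern the rank constrained fit and do not give the degrees of freedom of a shrinkage estimate. Computing that fit is a nonconvex problem which we have not addressed, although Theorem~\ref{thm:select} does not require it. Binary responses and tensor covariates also remain to be studied. Proposition~\ref{prop:count} applies to tensors of bounded rank, but we do not know the dimension count in that case.

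\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:reduce}}

(i) For each $B$ with $\Xi B\ne0$, the normalized squared inner product of the noise with $(\Xi B,\delta B)$ tends to $|\langle\eps,\Xi B\rangle|^2/|\Xi B|^2$. Take the supremum over $B$ and apply Fatou's lemma.

(ii) With $a=v-\mu$ we have $|\eps|^2-|y-v|^2=2\mathrm{Re}\langle\eps,a\rangle-|a|^2\le\tilde\Lambda_r$. Let $P$ project onto $\mu^\perp$. Then $\V_r+\F\mu$ is the orthogonal sum of $P\V_r$ and $\F\mu$. This gives the decomposition, with the design $P\Xi$ and $\xi=|\langle\eps,\mu\rangle|^2/|\mu|^2$. \qed

\subsection*{Proof of Proposition \ref{prop:count}}

Give polynomials the norm $\|f\|^2=\E|f(Z)|^2$. In any orthonormal coordinates, the monomials $z^\alpha/\sqrt{\alpha!}$ are orthonormal. For an orthonormal basis $(f_j)$ of $E_D(L)$, put
\[
K_D(z)=\sum_j|f_j(z)|^2=\sup\{|f(z)|^2:f\in E_D(L),\ \|f\|\le1\}.
\]
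Fix $v\in S_r$ and choose coordinates whose first basis vector is $v/|v|$. Elements of $E_D(L)$ involve only monomials with $\alpha_1\le L_r$. Enlarging the space increases the supremum, so
\[
e^{-|z|^2}\sum_DK_D(z)\le e^{-|z|^2}\sum_{\alpha:\,\alpha_1\le L_r}\frac{|z^\alpha|^2}{\alpha!}
=\pi_{L_r}\Big(\frac{|\langle z,v\rangle|^2}{|v|^2}\Big),
\]
where $\pi_L(s)$ is the probability that a Poisson variable of mean $s$ is at most $L$. The left side does not depend on $v$. Write $\Lambda_r(z)=\sup_{v\in S_r}|\langle z,v\rangle|^2/|v|^2$. As $\pi_L$ is continuous and decreasing,
\begin{equation}
\label{eq:kernel}
e^{-|z|^2}\sum_DK_D(z)\le\min_r\pi_{L_r}(\Lambda_r(z)).
\end{equation}
The function $K_D$ is homogeneous of degree $2D$, and $\E K_D(Z)=\dim E_D(L)$. Rescaling the Gaussian integral gives
\[
\E\big[e^{-m|Z|^2}K_D(\sqrt mZ)\big]=\frac{m^D}{(1+m)^{D+N}}\dim E_D(L)=(1-x)^Nx^D\dim E_D(L).
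\]
Put $z=\sqrt mZ$ in \eqref{eq:kernel} and take expectations:
\[
(1-x)^N\sum_Dx^D\dim E_D(L)\le\E\min_r\pi_{\lfloor mc_r\rfloor}(m\Lambda_r(Z)).
\]
The integrand is at most one, and it tends to zero whenever $\Lambda_r(Z)>c_r$ for some $r$. Dominated convergence on that event completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:complex}}

By a limit we may take all $c_r$ finite, and by Lemma~\ref{lem:reduce}(i) we may take $\Xi$ injective. Identify its range isometrically with $\C^N$, $N=p_1p_2$. Apply Proposition~\ref{prop:count} with $S_r=\V_r\setminus\{0\}$. Composition with $\Xi$ shows that $\dim E_D(L)$ is the same as for the identity design.

We use the Cauchy decomposition (De Concini et al., 1980). The polynomials on $\C^{p_1\times p_2}$ are the direct sum of spaces $M_\nu$, indexed by partitions $\nu=(\nu_1\ge\dots\ge\nu_{p_1}\ge0)$. The space $M_\nu$ is homogeneous of degree $|\nu|=\sum_i\nu_i$ and has dimension $s_\nu(1^{p_1})s_\nu(1^{p_2})$, where $s_\nu$ is the Schur polynomial. It is spanned by the functions $B\mapsto\Delta_\nu(A_1BA_2)$ with $A_1,A_2$ invertible. Here $\Delta_\nu$ is the product of the leading principal minors whose orders are the column lengths $\nu_1',\nu_2',\dots$ of $\nu$.

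Along a matrix of rank at most $r$, a minor of order $a$ has degree at most $\min(a,r)$. So every element of $M_\nu$ has degree at most $\sum_j\min(\nu_j',r)=\nu_1+\dots+\nu_r$ along such a matrix. Therefore
\[
(1-x)^N\sum_Dx^D\dim E_D(L)\ge\Pr(\nu_1+\dots+\nu_r\le mc_r\text{ for all }r),
\]
where $\nu$ is a random partition with law
\begin{equation}
\label{eq:schur}
\Pr(\nu)=(1-x)^Nx^{|\nu|}s_\nu(1^{p_1})s_\nu(1^{p_2}).
\end{equation}
By Weyl's dimension formula, with $l_i=\nu_i+p_1-i$, this probability is proportional to
\[
\prod_{i<j}(l_i-l_j)^2\prod_i\binom{l_i+p_2-p_1}{l_i}x^{l_i}.
\]
Passing from Riemann sums to integrals, as in Johansson (2000), $\nu/m$ converges in law to the ordered vector with density proportional to
\[
\prod_{i<j}(t_i-t_j)^2\prod_it_i^{p_2-p_1}e^{-t_i}.
\]
This is the density of the eigenvalues of $GG^*$, and the inequality follows. Equality for orthonormal designs is the Eckart--Young theorem. \qed

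\subsection*{Proof of Lemma \ref{lem:stair} and of \eqref{eq:w}}

Fix a path, and let $j(i)$ be the column in which it moves from row $i$ to row $i+1$. Put $a_1=0$, $a_{i+1}=a_i+j(i)$ and $b_j=\max_i(ij-a_i)$. The increments of $i\mapsto ij-a_i$ are $j-j(i)$, which are nonincreasing. So the maximum is attained exactly when $(i,j)$ lies on the path. For the rank one matrix $B_{ij}=\alpha_it^{-a_i}\beta_jt^{-b_j}$, the image $\Xi_tB$ tends to $\alpha_i\beta_j$ on the path and to zero elsewhere. Each step of the path enters a new row or column, so $\alpha,\beta$ can produce any nonzero values on it. Adding $r$ such matrices and taking closures gives all of $\V_r^\infty$.

Conversely, suppose that $\Xi_tB_t\to v$ along a sequence, with $\rank B_t\le r$. Expand the vanishing minor of $B_t$ on rows $i_1<\dots<i_{r+1}$ and columns $j_1>\dots>j_{r+1}$. Among permutations $\sigma$, the sum $\sum_ai_aj_{\sigma(a)}$ is smallest only at the identity. Hence $\prod_av_{i_aj_a}=0$. The support of $v$ thus contains no antichain of size $r+1$, and by Dilworth's theorem it is covered by $r$ paths. The two inclusions give convergence of distances, so $\Lambda_r\to T_r$.

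Under the Robinson--Schensted--Knuth correspondence, a $p_1\times p_2$ array of independent geometric variables with ratio $x$ has a shape $\nu$ with law \eqref{eq:schur} (Johansson, 2000). By Greene's (1974) theorem, $\nu_1+\dots+\nu_r$ is the largest weight of a union of $r$ paths. Divide by $m$ and let $m\to\infty$. The weights become standard exponentials, which is the law of $|\eps_{ij}|^2$ for complex noise. So $T_r$ has the law of $W_r$.

The lower bound in \eqref{eq:w} holds because $W_r$ is at least the sum of $r$ diagonal entries of $GG^*$. Joining paths through $\ell$ diagonal blocks gives $\ell\,w_1(p_1,p_2)\le w_1(\ell p_1,\ell p_2)$. The right side is $(1+o(1))\ell(\sqrt{p_1}+\sqrt{p_2})^2$ as $\ell\to\infty$ (Johansson, 2000). Since $w_r\le rw_1$, the upper bound follows. \qed

\subsection*{Proof of Theorem \ref{thm:real}}

For a real $p_1\times r$ matrix $U$, write $S(U)=\{\Xi(UY):Y\in\R^{r\times p_2}\}$. Let $\Pi_S$ denote the orthogonal projection onto a subspace $S$.

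(i) We may take $\Xi$ injective, so that $\dim S(U)=rp_2$ when $\rank U=r$. Extend $\Xi$ to complex matrices and use the noise $(\eps+\mathrm i\eps')/\sqrt2$, with $\eps'$ an independent copy of $\eps$. The resulting statistic satisfies
\[
2\Lambda_r^{\C}\ge\sup_{\rank U=r}\big(|\Pi_{S(U)}\eps|^2+|\Pi_{S(U)}\eps'|^2\big).
\]
The right side is at least $\Lambda_r$, and its conditional mean given $\eps$ is at least $\Lambda_r+rp_2$. Apply Theorem~\ref{thm:complex}.

(ii) We have $\Lambda_1\le|\eps|^2$, so Lemma~\ref{lem:stair} gives $\sup_\Xi\E\Lambda_1\ge\E T_1$. We compare the $\chi_1^2$ weights with geometric ones. The $\chi_1^2$ law has decreasing hazard rate, so it is the law of $\psi(A)$ with $A$ standard exponential and $\psi$ convex and increasing. Let $q=\Pr(\chi_1^2>1)$, $a=-\log q$ and $J=\lfloor A/a\rfloor$. Then $J$ is geometric with ratio $q$ and independent of $A-aJ$. Hence $g(j)=\E[\psi(A)\mid J=j]$ is convex and increasing.

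Choose $b>0$ so that $Y=g(0)+bJ$ has mean one. The function $g(j)-g(0)-bj$ is convex, vanishes at $0$ and has mean zero. It is therefore nonpositive up to some point and nonnegative afterwards. For convex Lipschitz $f$,
\[
\E f(\psi(A))-\E f(Y)\ge\E f(g(J))-\E f(Y)\ge\E\big[f'(Y)(g(J)-Y)\big]\ge0,
\]
because $f'(Y)$ is nondecreasing in $J$. As $T_1$ is convex in each weight, replacing the weights by copies of $Y$ does not increase its mean.

For geometric weights, the largest weight of a path has expectation
\[
(1+o(1))\big\{(p_1+p_2)\E J+2\sqrt{p_1p_2}\,\mathrm{sd}(J)\big\}
\]
(Johansson, 2000, Theorem 1.1). All paths have the same length, so the same formula holds for $Y$. Finally, with $\phi$ the standard normal density,
\[
\mathrm{sd}(Y)=\frac{1-g(0)}{\sqrt q}=\frac{2\phi(1)}{(1-q)\sqrt q}=1.258\ldots>\frac54 .
\]
This proves (ii). \qed

\subsection*{Proof of Theorem \ref{thm:dof}}

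Put $k=rp_2$ and $h=rp_1\log p_2$. Then $h\le k$ and $h\le\rho=k^{1/4}h^{3/4}$. We need three lemmas. The first is a Gaussian limit of Theorem~\ref{thm:complex}.

\begin{lemma}
\label{lem:gauss}
Let $U_1,\dots,U_M$ be real $p_1\times r$ matrices of rank $r$, and let $\Pi_j=\Pi_{S(U_j)}$. Let $(X_j)$ be centered Gaussian with covariances $\tr\Pi_i\Pi_j$. Then $\E\max_jX_j\le\sqrt{p_2}\,\gamma_r$. If $\Xi$ is injective, $\max_jX_j$ is stochastically at most $\sqrt{p_2}\,\Gamma_r$.
\end{lemma}

\begin{proof}
Let $\Xi$ be injective. Apply Theorem~\ref{thm:complex} to the design $(B_1,\dots,B_\ell)\mapsto(\Xi B_1,\dots,\Xi B_\ell)$ on complex $p_1\times\ell p_2$ matrices. The matrices $(U_jY_1,\dots,U_jY_\ell)$ have rank at most $r$. So, for independent standard complex Gaussian vectors $z_a$, the variable $\max_j\sum_{a\le\ell}|\Pi_jz_a|^2$ is stochastically at most $W_r(p_1,\ell p_2)$. The variables $|\Pi_jz_1|^2$ have mean $k$ and covariances $\tr\Pi_i\Pi_j$. Subtract $\ell k$, divide by $\sqrt\ell$ and let $\ell\to\infty$. By the central limit theorem, the two sides converge in law to $\max_jX_j$ and $\sqrt{p_2}\,\Gamma_r$.

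For general $\Xi$, use the designs of Lemma~\ref{lem:reduce}(i). As $\delta\to0$, their $j$th subspace converges to $S(U_j)\oplus(\{U_jY\}\cap\ker\Xi)$, with the two summands in the two coordinate blocks. The limiting Gaussian vector is thus $X+X'$, with $X'$ centered and independent of $X$. By Jensen's inequality, $\E\max_jX_j\le\E\max_j(X_j+X_j')\le\sqrt{p_2}\,\gamma_r$.
\end{proof}

The second lemma discretizes a supremum without reference to the conditioning of the design. The use of tensor powers for this purpose is standard; see Barvinok (2014).

\begin{lemma}
\label{lem:net}
Let $F$ be a polynomial map of degree at most $e$ from $\R^a$ to a Euclidean space, with no zero on a nonempty set $\Omega$. For each integer $s\ge1$ there are $M\le(se+1)^a$ points $u_j\in\Omega$ such that, for every linear map $A$ into a Euclidean space,
\[
\sup_{u\in\Omega}\frac{|AF(u)|}{|F(u)|}\le(2M)^{1/s}\max_j\frac{|AF(u_j)|}{|F(u_j)|}.
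\]
\end{lemma}

\begin{proof}
The unit tensors $(F(u)/|F(u)|)^{\otimes s}$, $u\in\Omega$, span a space of dimension $M\le(se+1)^a$. Choose $M$ of them whose absolute determinant is at least half the supremum. By Cramer's rule, each of the others is a combination of these with coefficients in $[-2,2]$. Apply $A^{\otimes s}$ and take norms.
\end{proof}

\begin{lemma}
\label{lem:couple}
For $q\ge p_1$ there is a coupling with $\E|W_r(p_1,q)-rq-\sqrt q\,\Gamma_r|\le Crp_1$.
\end{lemma}

\begin{proof}
We use the tridiagonal models of Dumitriu and Edelman (2002). Let $a_i^2$ and $b_i^2$ be independent gamma variables with shapes $s_i=q-i+1$ and $p_1-i$, and let $b_0=0$. The Wishart eigenvalues are those of the tridiagonal matrix with diagonal $a_i^2+b_{i-1}^2$ and off-diagonal $a_ib_i$. The GUE eigenvalues are those of the tridiagonal matrix $H'$ with independent standard normal diagonal $Z_i$ and off-diagonal $b_i$.

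By the central limit theorem in quadratic transport distance (Rio, 2009), each pair $(a_i,Z_i)$ can be coupled so that $\E(a_i^2-s_i-\sqrt{s_i}Z_i)^2\le C$. Also $q-s_i\le p_1$, $\sqrt q-\sqrt{s_i}\le\sqrt{p_1}$ and $\E(a_i-\sqrt{s_i})^2\le1$. Hence each of
\[
\max_i|a_i^2-q-\sqrt qZ_i|,\qquad\max_i(a_i-\sqrt q)^2,\qquad\max_ib_i^2
\]
has mean at most $Cp_1$. The Wishart model therefore differs from $qI+\sqrt qH'$ by a tridiagonal matrix of expected operator norm at most $Cp_1$. Weyl's eigenvalue inequality finishes the proof.
\end{proof}

The same argument with the real tridiagonal models gives the orthonormal values quoted after Theorem~\ref{thm:dof}.

\medskip
\noindent\emph{Step 1: reduction to finitely many subspaces.}
Assume $\Xi\ne0$, and let $k'\le k$ be the largest dimension of $S(U)$. The space $S(U)$ is spanned by $k$ vectors that depend linearly on $U$. Choose $k'$ of them whose exterior product $\omega(U)$ is not identically zero. The set $\Omega=\{U:\rank U=r,\ \omega(U)\ne0\}$ is dense. Let $\mathcal S$ be the closure of $\{S(U):U\in\Omega\}$ in the compact space of $k'$-dimensional subspaces. The union of the members of $\mathcal S$ is closed and is dense in $\V_r$, so it equals $\V_r$. Thus $\Lambda_r=\sup_{U\in\Omega}|\Pi_{S(U)}\eps|^2$.

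The contraction of $\omega(U)$ with $\eps$ has norm $|\omega(U)|\,|\Pi_{S(U)}\eps|$. Lemma~\ref{lem:net} with $F=\omega$ and $s=k^2$ yields deterministic projections $\Pi_1,\dots,\Pi_M$, with $\log(2M)\le Ch$, such that
\[
\max_j|\Pi_j\eps|^2\le\Lambda_r\le(1+C/k)\max_j|\Pi_j\eps|^2 .
\]
Each $\Pi_i\Pi_j$ has operator norm at most $1$ and Frobenius norm at most $\sqrt k$. Bernstein's inequality for Gaussian quadratic forms and a union bound give
\begin{equation}
\label{eq:dev}
\E\max_{i,j}|\eps^{\sf T}\Pi_i\Pi_j\eps-\tr\Pi_i\Pi_j|\le C\sqrt{kh}.
\end{equation}
In particular, $\E(\Lambda_r-\max_j|\Pi_j\eps|^2)\le C$ and $\E\Lambda_r-k'\le C\sqrt{kh}$.

\medskip
\noindent\emph{Step 2: upper bounds under the null model.}
We use the interpolation method of Chatterjee (2005) and Nourdin et al.\ (2014). Let $Q_j=|\Pi_j\eps|^2-k'$, and let $X$ be as in Lemma~\ref{lem:gauss}, independent of $\eps$. Gaussian integration by parts gives
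\[
\E[Q_i\,g(Q)]=2\sum_j\E[\eps^{\sf T}\Pi_i\Pi_j\eps\;\partial_jg(Q)].
\]
Hence, for $f$ with bounded first and second derivatives,
\[
\frac{d}{d\theta}\E f\big(\sqrt\theta\,Q+\sqrt{2(1-\theta)}\,X\big)
=\sum_{i,j}\E\big[(\eps^{\sf T}\Pi_i\Pi_j\eps-\tr\Pi_i\Pi_j)\,\partial_{ij}f\big].
\]
Take $f(v)=\varphi(\beta^{-1}\log\sum_je^{\beta v_j})$. The inner function is within $\beta^{-1}\log M$ of $\max_jv_j$, and $\sum_{i,j}|\partial_{ij}f|\le\|\varphi''\|_\infty+2\beta\|\varphi'\|_\infty$. With $\beta=(h/k)^{1/4}$, Step 1 and \eqref{eq:dev} give
\begin{equation}
\label{eq:approx}
\big|\E\varphi(\Lambda_r-k')-\E\varphi(\sqrt2\max_jX_j)\big|
\le C\rho\|\varphi'\|_\infty+C\sqrt{kh}\,\|\varphi''\|_\infty .
\end{equation}
With $\varphi$ the identity, Lemma~\ref{lem:gauss} yields
\begin{equation}
\label{eq:mean}
\E\Lambda_r-k'\le\sqrt{2p_2}\,\gamma_r+C\rho .
\end{equation}

For (ii) we may take $\Xi$ injective, so that $k'=k$. Let $\varphi(v)=\varphi_0(v/\sqrt{2p_2})$, where $\varphi_0$ increases smoothly from $0$ at $u-\eta$ to $1$ at $u$. For fixed $p_1$, the right side of \eqref{eq:approx} tends to zero uniformly in $\Xi$. By Lemma~\ref{lem:gauss}, the upper limit in (ii) is at most $\Pr(\Gamma_r>u-\eta)$. Let $\eta\to0$, using that $\Gamma_r$ has a continuous law.

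\medskip
\noindent\emph{Step 3: upper bounds with a signal.}
Let $\mu\in\V_r$. For $S\in\mathcal S$ put $b_S=\mu-\Pi_S\mu$. Let $\zeta$ be the supremum of $|\langle\eps,b_S\rangle|/|b_S|$ over the $S$ with $b_S\ne0$, or zero if there are none. On $\Omega$, Cramer's rule shows that $|\omega(U)|^2b_{S(U)}$ is a polynomial in $U$ of degree at most $2k$. Apply Lemma~\ref{lem:net} with $s=k^2$ to the part of $\Omega$ where it is nonzero. Then $\zeta$ is at most a constant times the largest absolute value of $e^{Ch}$ standard normal variables. So $\E\zeta^2\le Ch$.

Choose a fixed $S_0\in\mathcal S$ containing $\mu$, and put $R=\Lambda_r-|\Pi_{S_0}\eps|^2\ge0$. Then $\E R=\E\Lambda_r-k'$. The fit lies in some $S\in\mathcal S$, so $\hat\mu_r=\Pi_Sy$ and $\hat\mu_r-\mu=\Pi_S\eps-b_S$. Expanding $|y-\Pi_Sy|^2\le|y-\Pi_{S_0}y|^2$ gives
\[
|b_S|^2\le R+2\zeta|b_S|,\qquad\text{hence}\qquad\zeta|b_S|\le\zeta\sqrt R+2\zeta^2 .
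\]
By the Cauchy--Schwarz inequality, the last bound has mean at most $C\sqrt h\,(kh)^{1/4}+Ch\le C\rho$. Moreover,
\[
\langle\eps,\hat\mu_r-\mu\rangle\le\Lambda_r+\zeta|b_S|,
\qquad
|\hat\mu_r-\mu|^2=|\Pi_S\eps|^2+|b_S|^2\le\Lambda_r+R+2\zeta|b_S| .
\]
Take expectations and use \eqref{eq:mean} and $k'\le k$. This proves the upper bounds in (i) and (iii).

\medskip
\noindent\emph{Step 4: lower bounds under the null model.}
Use the staircase designs, and put $q=\lfloor p_2/2\rfloor$, which is at least $p_1$. Merging columns $2j-1$ and $2j$ gives a $p_1\times q$ array whose weights $\eps_{i,2j-1}^2+\eps_{i,2j}^2$ are twice standard exponentials. For any path of the merged array, some path of the original array covers all of its constituent cells except one for each change of row. By Lemma~\ref{lem:stair},
\[
T_r\ge2W-rp_1\max_{i,j}\eps_{ij}^2,
\]
where $W$ has the law of $W_r(p_1,q)$. We have $\E\max\eps_{ij}^2\le C\log p_2$ and $\E|\Gamma_r|\le Cr\sqrt{p_1}$. Lemma~\ref{lem:couple} then gives a coupling with
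\begin{equation}
\label{eq:lower}
T_r\ge rp_2+\sqrt{2p_2}\,\Gamma_r-R',\qquad\E|R'|\le Ch .
\end{equation}
As $t\to\infty$, $\Lambda_r\to T_r$ pointwise and in mean. Since $h\le\rho$, and $h=o(\sqrt{p_2})$ for fixed $p_1$, parts (i) and (ii) follow.

\medskip
\noindent\emph{Step 5: lower bound for the risk.}
Work in the asymptotic regime of (iii), and put $\tau=\sqrt{p_1p_2}$. By \eqref{eq:mean} and \eqref{eq:lower},
\[
\E T_s=sp_2+(2\sqrt2\,s+o(1))\tau,\qquad0\le s\le r,
\]
where $T_0=0$. Also $\mathrm{var}\,T_s\le4\E T_s=o(\tau^2)$. Fix $\eta\in(0,1)$ and put $a=(2\sqrt2-\eta)\tau$. Mark the $r$ cells $(i,p_2+1-i)$, $i\le r$. Let $\mu\in\V_r^\infty$ equal $\sqrt a$ on them and zero elsewhere. The nearest point of $\V_r^\infty$ to $y$ is almost surely unique. It keeps the entries of $y$ on the union of $r$ paths with the largest sum of $y_{ij}^2$. That sum is at least $T_r-\sum_{\rm marked}\eps_{ij}^2$.

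A path contains at most one marked cell. If it contains one, it stays within the first $r$ rows and the last $r$ columns. Its part in those rows consists of at most $r$ segments with at most $p_2+r$ cells in total. By Kolmogorov's maximal inequality, its sum of $\eps_{ij}^2$ is thus at most $p_2+O_P(\sqrt{p_2}+p_1)=p_2+o_P(\tau)$, uniformly over such paths. Consequently, a union containing $s$ marked cells has sum of $y_{ij}^2$ at most
\[
s(p_2+a)+T_{r-s}+o_P(\tau)=T_r-s\eta\tau+o_P(\tau).
\]
The event $\mathcal A$ that the selected union contains a marked cell therefore has probability tending to zero. In every case the loss is at least
\[
T_r+ra-\sum_{\rm marked}\eps_{ij}^2-1_{\mathcal A}\Big(ra+\sum_{\rm marked}y_{ij}^2\Big).
\]
By the Cauchy--Schwarz inequality, this has mean $rp_2+(4\sqrt2-\eta+o(1))r\tau$.

For fixed dimensions, Lemma~\ref{lem:stair} provides $\mu_t\in\V_r(\Xi_t)$ with $\mu_t\to\mu$. The corresponding fits converge almost surely to the unique nearest point above. Fatou's lemma transfers the lower bound to the designs $\Xi_t$. Let $\eta\to0$. \qed

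\subsection*{Proof of Theorem \ref{thm:select}}

The argument follows the usual scheme for estimator selection (Baraud et al., 2014). Put $\kappa=\sqrt K$, $v_\lambda=\Xi\widehat B_\lambda-\mu$ and $R=\kappa\max_r(\tilde\Lambda_r-\kappa d_r)_+$. For every $\lambda$,
\[
2|\langle\eps,v_\lambda\rangle|\le\kappa^{-1}|v_\lambda|^2+\kappa\tilde\Lambda_{r(\lambda)}
\le\kappa^{-1}|v_\lambda|^2+Kd_{r(\lambda)}+R .
\]
Expanding the inequality that defines $\hat\lambda$ gives
\[
(1-\kappa^{-1})|v_{\hat\lambda}|^2\le(1+\kappa^{-1})|v_\lambda|^2+2Kd_{r(\lambda)}+2R .
\]
It remains to bound $\E R$. By Lemma~\ref{lem:reduce} and Theorems~\ref{thm:complex} and~\ref{thm:real}, $\E\tilde\Lambda_r\le d_r+1$. The function $\tilde\Lambda_r^{1/2}$ is $1$-Lipschitz in $\eps$. So $\tilde\Lambda_r^{1/2}\le(d_r+1)^{1/2}+Z_r$, where $Z_r\ge0$ and $\Pr(Z_r>u)\le e^{-u^2/2}$. Thus $\tilde\Lambda_r\le\sqrt\kappa\,(d_r+1)+C_KZ_r^2$, and
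\[
\E(\tilde\Lambda_r-\kappa d_r)_+\le C_Ke^{-d_r/C_K}.
\]
Since $d_r\ge r$, the sum over $r$ is bounded in terms of $K$ alone. \qed

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Baraud, Y., Giraud, C. and Huet, S. (2014). Estimator selection in the Gaussian setting. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50, 1092--1119.

Barvinok, A. (2014). Thrifty approximations of convex bodies by polytopes. \emph{Int. Math. Res. Not.} 2014, 4341--4356.

Baryshnikov, Y. (2001). GUEs and queues. \emph{Probab. Theory Related Fields} 119, 256--274.

Berman, R. (2007). Bergman kernels and equilibrium measures for ample line bundles. arXiv:0704.1640.

Bunea, F., She, Y. and Wegkamp, M. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.} 39, 1282--1309.

Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.

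De Concini, C., Eisenbud, D. and Procesi, C. (1980). Young diagrams and determinantal varieties. \emph{Invent. Math.} 56, 129--165.

Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. \emph{J. Math. Phys.} 43, 5830--5847.

Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. \emph{J. Amer. Statist. Assoc.} 99, 619--632.

Giraud, C. (2011). Low rank multivariate regression. \emph{Electron. J. Statist.} 5, 775--799.

Greene, C. (1974). An extension of Schensted's theorem. \emph{Adv. Math.} 14, 254--265.

Johansson, K. (2000). Shape fluctuations and random matrices. \emph{Comm. Math. Phys.} 209, 437--476.

Law, M., Ritov, Y., Zhang, R. and Zhu, Z. (2021). Rank-constrained least-squares: prediction and inference. arXiv:2111.14287.

Mazumder, R. and Weng, H. (2020). Computing the degrees of freedom of rank-regularized estimators and cousins. \emph{Electron. J. Statist.} 14. arXiv:1909.10143.

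Mukherjee, A., Chen, K., Wang, N. and Zhu, J. (2015). On the degrees of freedom of reduced-rank estimators in multivariate regression. \emph{Biometrika} 102, 457--477.

Negahban, S. and Wainwright, M. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. \emph{Ann. Statist.} 39, 1069--1097.

Nourdin, I., Peccati, G. and Viens, F. (2014). Comparison inequalities on Wiener space. \emph{Stochastic Process. Appl.} 124, 1566--1581.

Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45, 802--817.

\v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.

Sturmfels, B. (1990). Gr\"obner bases and Stanley decompositions of determinantal rings. \emph{Math. Z.} 205, 137--144.

Tibshirani, R. J. (2015). Degrees of freedom and model search. \emph{Statist. Sinica} 25, 1265--1296.

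Vaiter, S., Deledalle, C., Fadili, J., Peyr\'e, G. and Dossal, C. (2017). The degrees of freedom of partly smooth regularizers. \emph{Ann. Inst. Statist. Math.} 69, 791--832.

Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.

Zhou, H. and Li, L. (2014). Regularized matrix regression. \emph{J. R. Stat. Soc. B} 76, 463--483. arXiv:1204.3331.

Zhou, H., Li, L. and Zhu, H. (2013). Tensor regression with applications in neuroimaging data analysis. \emph{J. Amer. Statist. Assoc.} 108, 540--552.

\endgroup
\end{document}
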